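# Oracle inequalities and minimax rates for high-dimensional misspecified Cox models with time-dependent covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well a group-sparse Cox model with time-dependent covariates can be learned without conditions on the design or the censoring. Let the covariates be bounded by $L$, let the coefficients have $\ell_1$-norm at most $B$, and put $\Gamma=e^{2LB}$. Up to logarithmic factors, the minimax excess risk under misspecification is the usual sparsity term plus $\Gamma/n$. For a correctly specified model, the dependence on $\Gamma$ is only $\sqrt\Gamma/n$. Misspecification therefore squares the sample size needed to cope with large hazard ratios. One estimator attains both rates. We also solve the misspecified problem for every concave modulus of continuity of the covariate paths: $\Gamma$ is then replaced by the reciprocal of an explicit Laplace transform. The oracle inequalities have leading constant one, and the lower bounds hold for all estimators.

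**Keywords:** Cox model; Misspecification; Time-dependent covariates; Group sparsity; Oracle inequalities; Minimax lower bounds

## 1 Introduction

Survival studies often record many covariates, and many of them change during follow-up. The standard working model is that of Cox [5], fitted by penalized partial likelihood as in Tibshirani [17]. Since the model is rarely exact, the natural target is the minimizer of the expected loss, see Struthers and Kalbfleisch [15]. The natural guarantee is an oracle inequality for that loss.

Suppose that the covariates are bounded by $L$ and that $\|\beta\|_1\le B$. The largest hazard ratio that the model can express is
$$\Gamma:=e^{2LB}.$$
Xiao et al. [21] study the weighted group Lasso in misspecified Cox models with time-dependent covariates. They assume curvature of the risk, a restricted eigenvalue condition, and a positive probability of remaining at risk until the end of the study. Their prediction bound is proportional to $\Gamma^2$ times the sparsity times $(\log p)/n$. A similar exponential factor appears in Kong and Nan [9] for time-independent covariates. Since $B$ grows with the number of active coefficients, this factor can dominate all the others.

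Other oracle inequalities concern different settings. Huang et al. [7] allow time-dependent covariates, but assume a correct model and work with compatibility factors of the Hessian. Bradic and Song [3] treat group penalties under proportional hazards. Lemler [10] bounds an empirical divergence using the full likelihood.

These results leave three questions open. Is an exponential cost unavoidable with time-dependent covariates, whatever the estimator? How much of it is due to misspecification? Which property of the covariate paths determines it?

**Contributions:**

- For bounded time-dependent covariates, we prove an oracle inequality in which $\Gamma$ is *added* to the sparsity term. No curvature, eigenvalue or at-risk condition is needed. The remainder $\Gamma/n$ is optimal among all estimators, up to logarithms.
- If the model is correct, the same estimator pays only $\sqrt\Gamma$, and this is also optimal. For example, let $LB=a\log n$ with $1/2<a<1$ and let the dimension be fixed. A correct model can then be learned at a polynomial rate, while no estimator is uniformly consistent under misspecification.
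- For paths with modulus of continuity $\omega$, the cost under misspecification is, up to logarithms,
$$D=\Big(\int_0^\infty e^{-2LBu-B\omega(u)}\,du\Big)^{-1}.$$
 For Hölder paths of order $\alpha$, this is of order $B^{1/\alpha}$.

Several ingredients come from earlier work. Bayesian mixtures of the partial likelihood along the event times are used for sequential testing by ter Schure et al. [16]. Sparsity priors are standard in aggregation, see Rigollet and Tsybakov [14]. In logistic regression, Foster et al. [6] remove exponential constants by predicting outside the model, and Mourtada and Gaïffas [11] do so by adding the test point to the sample; see also Qian et al. [13]. Our normalization by exchangeability is the one behind contrastive bounds on mutual information, see Poole et al. [12]. The lower bounds use Assouad's method [18] and moment matching for Poisson mixtures, as in Valiant and Valiant [19] and Wu and Yang [20]. To our knowledge, the separation between $\Gamma$ and $\sqrt\Gamma$ and the formula for $D$ are new.

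Section 2 recalls the Cox risk, and Section 3 defines the estimators. Section 4 states the results, which are proved in Section 5. Section 6 concludes.

## 2 A brief review of the Cox risk

We rescale time so that the study ends at time $1$. An observation consists of a follow-up time $T\in[0,1]$, a failure indicator $\Delta$, and a left-continuous path $z(t)\in\mathbb R^p$, $0\le t\le T$. We observe $n$ independent copies. Write
$$Y(t)=1(T\ge t),\qquad S(t)=P(T\ge t),\qquad \nu(dt)=P(T\in dt,\ \Delta=1).$$

A *risk score* $f$ is a bounded measurable function of $t$ and of the history $\{z(u)\}_{u\le t}$. Its value is denoted by $f(t)$. Its expected loss is
$$\ell(f)=\int\log R(t,f)\,\nu(dt)-\mathrm E[\Delta f(T)],\qquad R(t,f)=\mathrm E\big[Y(t)e^{f(t)}\big].\tag{2.1}$$
For $f(t)=z(t)^\top\beta$ we write $\ell(\beta)$ and $R(t,\beta)$. This is the expected loss of [9, 21]. An *estimator* is any measurable, possibly randomized, map from samples to risk scores. For an estimator, the expectations in (2.1) refer to a new subject, with the sample held fixed.

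The Cox model is *correct* with coefficient $\beta^*$ if the counting process $\Delta1(T\le t)$ has intensity
$$Y(t)h_0(t)e^{z(t)^\top\beta^*}\tag{2.2}$$
for some baseline hazard $h_0$, in the sense of Andersen and Gill [1]. Let $\mu_t^f$ be the law of the history at time $t$ under the probability measure $Y(t)e^{f(t)}dP/R(t,f)$. Under (2.2) we have $\nu(dt)=R(t,\beta^*)h_0(t)\,dt$, and the history of a subject who fails at $t$ has law $\mu_t^{\beta^*}$. Hence
$$\ell(f)-\ell(\beta^*)=\int \mathrm{KL}\big(\mu_t^{\beta^*}\,\|\,\mu_t^f\big)\,\nu(dt).\tag{2.3}$$

## 3 Risk-set mixtures for misspecified Cox models

The $p$ coordinates are divided into $G$ groups. Let $s(\beta)$ be the number of groups on which $\beta$ is nonzero, and let $m(\beta)$ be their total size. We use the following conditions.

- (H.1): $|z_j(t)|\le L$ for all $j$ and $t\le T$, and $\nu$ has no atoms.
- (H.2): The coefficients with which we compete lie in $\Theta_B=\{\beta:\|\beta\|_1\le B\}$.
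- (H.3): $|z_j(t)-z_j(t')|\le\omega(|t-t'|)$ for all $j$ and $t,t'\le T$, where $\omega:[0,\infty)\to[0,2L]$ is continuous, nondecreasing and concave.

Conditions (H.1) and (H.2) are in force throughout. We allow $\omega(0)>0$, so that (H.3) is no restriction when $\omega\equiv2L$. Put $N=n+1$ and $b=2LB=\log\Gamma$.

Add the subject to be scored to the sample, with index $0$. In this cohort of size $N$, define
$$\pi_i^\beta(t)=\frac{Y_i(t)e^{z_i(t)^\top\beta}}{\sum_{j=0}^nY_j(t)e^{z_j(t)^\top\beta}},\qquad \mathcal L_t(\beta)=\prod_{i:\,\Delta_i=1,\ T_i<t}\pi_i^\beta(T_i),$$
with $\pi_i^\beta(t)=0$ if nobody is at risk.

The prior $\Pi$ draws $s\in\{0,\dots,G\}$ with probability proportional to $2^{-s}$. It then draws $s$ groups uniformly, and finally a uniform point of $\Theta_B$ supported on those groups. Set
$$q_i(t)=\frac{\int\pi_i^\beta(t)\,\mathcal L_t(\beta)\,\Pi(d\beta)}{\int \mathcal L_t(\beta)\,\Pi(d\beta)}.\tag{3.1}$$
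This is the predicted probability that a failure at time $t$ is that of subject $i$.

On the event $\{T_0\ge t\}$, the number $q_0(t)$ depends only on the sample, on $t$, and on the history of subject $0$ up to $t$. We can therefore define two estimators,
$$\tilde f(t)=\log\{Nq_0(t)\},\qquad \hat f(t)=\log\frac{Nq_0(t)}{1-q_0(t)}.\tag{3.2}$$
Let $n_t=\sum_{i=1}^nY_i(t)$. If $n_t=0$, we set $\hat f(t)=\tilde f(t)=\log N$. If $n_t\ge1$, every $\pi_0^\beta(t)$ lies between $1/(1+\Gamma n_t)$ and $\Gamma/(\Gamma+n_t)$. Hence
$$\frac1{\Gamma n_t}\le\frac{q_0(t)}{1-q_0(t)}\le\frac{\Gamma}{n_t},\qquad \frac1{1-q_0(t)}\le1+\frac\Gamma{n_t}.\tag{3.3}$$

Neither estimator is linear in the covariates. Neither needs to know the sparsity or $\omega$. The complexity of a coefficient vector is measured by
$$K(\beta)=\log2+s(\beta)\log\frac{2eG}{s(\beta)}+m(\beta)\log\Big(e+\frac{4eLBN}{m(\beta)}\Big),\qquad K(0)=\log 2.$$

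## 4 Oracle inequalities and minimax rates

### 4.1 Outline of the analysis

The argument has three steps.

- *Step 1*: Bound the cumulative logarithmic loss of (3.1) along the event times. Exchangeability turns this into a bound for a new subject.
- *Step 2*: Control the one remaining term, which is the weight of a failing subject in its own risk set.
- *Step 3*: For the lower bounds, divide time into many short windows, each dominated by its own small subpopulation. Under a correct model, two subjects from one window are informative, and such pairs appear once $n$ reaches the square root of the number of windows. Under misspecification, even logarithmically many subjects from one window can be uninformative.

For the minimax statements, let all groups have size $d$ and let $1\le s\le G$. Put
$$\Theta(s,B)=\{\beta\in\Theta_B:s(\beta)\le s\},\qquad \kappa=sd+s\log(eG/s),$$
and define
$$\mathfrak M(\omega)=\inf_{\check f}\ \sup_P\Big\{\mathrm E\,\ell(\check f)-\min_{\beta\in\Theta(s,B)}\ell(\beta)\Big\}.$$
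The infimum is over all estimators, and the supremum is over all laws satisfying (H.1) and (H.3). We write $\mathfrak M_{\rm mis}$ for the case $\omega\equiv2L$. We write $\mathfrak M_{\rm cox}$ when, in addition, $P$ must satisfy (2.2) with $\beta^*\in\Theta(s,B)$.

The letters $c$ and $C$ denote positive universal constants. If $LB\ge1$, then $K(\beta)\le C\kappa\log(eLBN)$ on $\Theta(s,B)$.

### 4.2 Three propositions

Define the concave increasing function
$$\psi(x)=\int_0^1\log(1+x/u)\,du=\log(1+x)+x\log(1+1/x).$$
It satisfies $\psi(x)\le x\log(e+e/x)$. Since $\log(1+v)\le\sqrt v$, it also satisfies $\psi(x)\le2\sqrt x$.

With $\Omega=B\omega$, put
$$\Phi(x)=\Big(\int_0^\infty e^{-xu-\Omega(u)}\,du\Big)^{-1},\qquad D=\Phi(b).$$
The function $\Phi$ is increasing. The identity $x/\Phi(x)=\int_0^\infty e^{-u-\Omega(u/x)}du$ shows that $\Phi(x)/x$ is nonincreasing and that $x\le\Phi(x)\le x\Gamma$.

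**Proposition 4.1** *Let subject $0$ be an independent observation, and let $\beta\in\Theta_B$. Almost surely,*
$$\sum_{i:\,\Delta_i=1}\log\frac{\pi_i^\beta(T_i)}{q_i(T_i)}\le K(\beta),\tag{4.1}$$
*where $i$ ranges over $0,\dots,n$. Moreover, $\mathrm ER(t,\tilde f)\le1$ for every $t$, and*
$$-\mathrm E[\Delta_0\tilde f(T_0)]\le\ell(\beta)+\frac{K(\beta)}N+V(\beta),\qquad V(\beta):=\mathrm E\Big[\Delta\log\Big(1+\frac{e^{z(T)^\top\beta}}{NR(T,\beta)}\Big)\Big].\tag{4.2}$$

**Proposition 4.2** *For $\beta\in\Theta_B$ we have $V(\beta)\le\psi(\Gamma/N)$. Under (H.3) we also have*
$$V(\beta)\le\frac{\Phi(b+4\log N)+2}{N}.$$

**Proposition 4.3** *Let $LB\ge1$, $p\ge2$ and $1\le x\le b$. Put $D_x=\min\{\Phi(x),xe^{b-x}\}$. Then*
$$\mathfrak M(\omega)\ge c\min\Big\{1,\frac{D_x}{n\log(eD_x)}\Big\}.$$

### 4.3 The price of misspecification

We first impose no regularity on the paths, as in [21].

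**Theorem 4.1** *The estimator $\hat f$ has the following two properties.*

*(i) For every law satisfying (H.1),*
$$\mathrm E\,\ell(\hat f)\le\inf_{\beta\in\Theta_B}\Big\{\ell(\beta)+\frac{K(\beta)}N\Big\}+\frac{4\Gamma}N\log\Big(e+\frac{eN}\Gamma\Big).$$

*(ii) If the Cox model is correct with $\beta^*\in\Theta_B$, then, with $K=K(\beta^*)$,*
$$\mathrm E\,\ell(\hat f)-\ell(\beta^*)\le(4+6\log\Gamma)\,\frac{1+3K+2\sqrt{3K\Gamma}}N.$$

The next result shows that neither power of $\Gamma$ can be lowered. Its third part is the usual parametric bound, included for completeness.

**Theorem 4.2** *Let $LB\ge1$ and $p\ge2$.*

*(i) We have*
$$\mathfrak M_{\rm mis}\ge c\min\Big\{1,\frac{\Gamma}{n\log\Gamma}\Big\}.$$

*(ii) If $s\le\min\{LB,p/2\}$, then*
$$\mathfrak M_{\rm cox}\ge c\min\Big\{1,\frac{\sqrt{\Gamma\, s\log(ep/s)}}n\Big\}.$$

*(iii) If $LB\ge sd\min\{1,\sqrt{\kappa/n}\}$, then $\mathfrak M_{\rm cox}$ and every $\mathfrak M(\omega)$ are at least $c\min\{1,\kappa/n\}$.*

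**Corollary 4.1** *Suppose that $p\ge2$, $\kappa=n^{o(1)}$, and $LB=a\log n$ for a fixed $a>0$. Then*
$$\mathfrak M_{\rm mis}=n^{-(1-2a)_++o(1)},\qquad \mathfrak M_{\rm cox}=n^{-(1-a)_++o(1)}.$$
*The first risk is bounded away from zero if $a>1/2$, and the second if $a>1$.*

The corollary follows from the two theorems. We use Theorem 4.2(ii) with $s=1$, the monotonicity of the minimax risks in $s$, and the fact that the score $f=0$ has excess risk at most $2LB$.

### 4.4 The role of path regularity

**Theorem 4.3** *(i) For every law satisfying (H.1) and (H.3),*
$$\mathrm E\,\ell(\tilde f)\le\inf_{\beta\in\Theta_B}\Big\{\ell(\beta)+\frac{K(\beta)+2}N\Big\}+\frac DN\Big(1+\frac{2\log N}{LB}\Big).$$

*(ii) If $LB\ge1$ and $p\ge2$, then for every $\omega$ as in (H.3),*
$$\mathfrak M(\omega)\ge c\min\Big\{1,\frac{D}{n\log^2(eD)}\Big\}.$$
*If $D\le e^{LB}$, then $\log^2(eD)$ can be replaced by $\log(eD)$.*

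Suppose that $\kappa+D\le n$ and that the conditions of Theorem 4.2(iii) hold. Then, up to logarithmic factors,
$$\mathfrak M(\omega)\asymp\frac{\kappa+D}{n}.$$
Thus $D$ acts as an additional dimension. The table gives its size as $B\to\infty$, with $L$, $H$ and $\alpha$ fixed.

| Covariate paths | $\omega(u)$ | $D$ |
|---|---|---|
| Constant in time | $0$ | $2LB$ |
| Hölder, $0<\alpha\le1$ | $\min\{Hu^\alpha,2L\}$ | $\asymp B^{1/\alpha}$ |
| Logarithmic modulus | $H/\log(1/u)$ near $0$ | $\exp\{(2+o(1))\sqrt{HB}\}$ |
| Unrestricted | $2L$ | $2LB\,e^{2LB}$ |

*Remark 4.1* The upper bound uses (H.3) only through inequality (5.4) below, and it does not need $\Omega$ to be bounded. It therefore covers covariates that jump at random times. Suppose that, given $\Delta=1$, $T$ and $z(T)$, the path is constant on $[T-u,T]$ with probability at least $e^{-\lambda u}$ for all $u\le T$. Then (5.4) holds with $\Omega(u)=\lambda u$, and Theorem 4.3(i) holds with $D=2LB+\lambda$.

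*Remark 4.2* The mixture (3.1) is expensive to compute. One may instead take $q_i(t)=\pi_i^{\beta_t}(t)$, where $\beta_t$ is updated after each failure by exponentiated gradient on the $2p$ vertices of $\Theta_B$. The linearized losses lie in $[-2LB,2LB]$. By [4, Theorem 2.2], (4.1) then holds with $K(\beta)$ replaced by $2LB\sqrt{2N\log(2p)}$. All upper bounds remain valid with this replacement, and one evaluation of the score costs $O(n^2p)$ operations.

## 5 Proofs

### 5.1 Proofs of the theorems

We use repeatedly that $P\{S(T)\le u\}\le u$. It implies
$$\int\log\{1+x/S(t)\}\,\nu(dt)\le\psi(x),\qquad x>0.\tag{5.1}$$

#### 5.1.1 Proof of Theorem 4.1

*Part (i).* Let $M=\sum_{i=0}^nY_i(t)$, which is binomial with parameters $N$ and $S(t)$. By (3.3), exchangeability, and $\sum_iq_i(t)\le1$,
$$\mathrm ER(t,\hat f)\le1+\Gamma\,\mathrm E\frac{1(M\ge2)}{M-1}\le1+\mathrm E\frac{3\Gamma}{M+1}\le1+\frac{3\Gamma}{NS(t)}.$$
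Jensen's inequality and (5.1) give $\mathrm E\int\log R(t,\hat f)\,\nu(dt)\le\psi(3\Gamma/N)\le3\psi(\Gamma/N)$. Since $\hat f\ge\tilde f$, Propositions 4.1 and 4.2 bound the expectation of the second term in (2.1) by $\ell(\beta)+K(\beta)/N+\psi(\Gamma/N)$. Adding the two bounds proves (i).

*Part (ii).* We need an inequality for odds.

**Lemma 5.1** *For probability vectors $\pi$ and $q$,*
$$\sum_i\Big(\sqrt{q_i(1-\pi_i)}-\sqrt{\pi_i(1-q_i)}\Big)^2\le3\,\mathrm{KL}(\pi\|q).$$

*Proof* Let $h^2=\sum_i(\sqrt{\pi_i}-\sqrt{q_i})^2$, so that $h^2\le\mathrm{KL}(\pi\|q)$. The $i$th term is the squared sine of the angle between the unit vectors $(\sqrt{\pi_i},\sqrt{1-\pi_i})$ and $(\sqrt{q_i},\sqrt{1-q_i})$. It is at most their squared distance,
$$(\sqrt{\pi_i}-\sqrt{q_i})^2+(\sqrt{1-\pi_i}-\sqrt{1-q_i})^2.$$
If $\pi_i+q_i\le1$, then $\sqrt{1-\pi_i}+\sqrt{1-q_i}\ge\sqrt{\pi_i}+\sqrt{q_i}$, so the second square is at most the first. At most one index has $\pi_i+q_i>1$. For that index, the second square is at most $h^2$, by the triangle inequality for $(\sqrt{\pi_j})_{j\ne i}$ and $(\sqrt{q_j})_{j\ne i}$. The total is at most $3h^2$. □

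*Step 1: Bound the divergence within the cohort.* Write $\pi=\pi^{\beta^*}(t)$, $q=q(t)$, $w_i=Y_i(t)e^{z_i(t)^\top\beta^*}$ and $W=\sum_{i=0}^nw_i$. The process $Y_i(t)\log(\pi_i/q_i)$ is bounded and predictable. Taking expectations in (4.1) and using (2.2), we get
$$\mathrm E\int_0^1W\,\mathrm{KL}(\pi\|q)\,h_0(t)\,dt\le K.$$

*Step 2: Pass to a new subject.* Suppose that $M\ge2$. For each subject $i$ at risk, let
$$r_i=\frac{q_i/(1-q_i)}{\pi_i/(1-\pi_i)}.$$
Since $w_i=W\pi_i$,
$$w_i(\sqrt{r_i}-1)^2=\frac{W}{1-q_i}\Big(\sqrt{q_i(1-\pi_i)}-\sqrt{\pi_i(1-q_i)}\Big)^2.$$
By (3.3), applied to each $i$, and Lemma 5.1,
$$\sum_{i:\,Y_i(t)=1}\frac{w_i(\sqrt{r_i}-1)^2}{1+\Gamma/(M-1)}\le3W\,\mathrm{KL}(\pi\|q).$$

When $n_t\ge1$, define $\mathcal H_t=\int(\sqrt{r_0}-1)^2\,d\mu_t^{\beta^*}$. The integral is over the history of subject $0$, with the sample fixed. If subject $0$ is at risk, then $M-1=n_t$. Exchangeability and Step 1 therefore give
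$$\mathrm E\int\frac{1(n_t\ge1)\,\mathcal H_t}{1+\Gamma/n_t}\,\nu(dt)\le\frac{3K}N.\tag{5.2}$$

*Step 3: Return to the risk.* The true odds are $\pi_0/(1-\pi_0)=w_0/\sum_{i\ge1}w_i$, and this denominator does not involve subject $0$. Hence $r_0\,d\mu_t^{\beta^*}$ is a multiple of $d\mu_t^{\hat f}$. Let $A\in[0,1]$ be the Hellinger affinity of $\mu_t^{\beta^*}$ and $\mu_t^{\hat f}$. Then
$$1-A\le1-A^2=\min_{a\ge0}\int\Big(\sqrt{d\mu_t^{\beta^*}}-a\sqrt{d\mu_t^{\hat f}}\Big)^2\le\min\{1,\mathcal H_t\}.$$

For probability measures $P$ and $Q$, Birgé and Massart [2, Lemma 5] give
$$\mathrm{KL}(P\|Q)\le\big(2+\log\|dP/dQ\|_\infty\big)\int(\sqrt{dP}-\sqrt{dQ})^2.$$
By (3.3), $d\mu_t^{\beta^*}/d\mu_t^{\hat f}\le\Gamma^3$. The integrand in (2.3) is thus at most $(4+6\log\Gamma)\min\{1,\mathcal H_t\}$ if $n_t\ge1$, and at most $4+6\log\Gamma$ if $n_t=0$.

Let $k\ge1$ be an integer. At most $k$ members of the cohort have fewer than $k$ others at risk at their own exit time. By exchangeability, $\mathrm E\,\nu\{t:n_t<k\}\le k/N$. Using (5.2) on the set $\{t:n_t\ge k\}$, we obtain
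$$\mathrm E\,\ell(\hat f)-\ell(\beta^*)\le(4+6\log\Gamma)\,\frac{k+3K(1+\Gamma/k)}N.$$
Take $k=\lceil\sqrt{3K\Gamma}\rceil$. □

#### 5.1.2 Proof of Theorem 4.2

Part (i) is Proposition 4.3 with $\omega\equiv2L$ and $x=1$, for which $D_1=\Gamma/e$.

All our lower bounds use the following two-point inequality. If $\varphi_\pm\ge0$ and $\varphi_++\varphi_-\ge2a$, then integration against $P_+\wedge P_-$ gives
$$\tfrac12(\mathrm E_+\varphi_++\mathrm E_-\varphi_-)\ge a\{1-\mathrm{TV}(P_+,P_-)\}.\tag{5.3}$$

We also need vectors $\xi_1,\dots,\xi_k\in\{0,\pm1\}^p$ and $u_v\in\mathbb R^p$, $v\in\{\pm1\}^k$, such that $\xi_l^\top u_v=v_l$ and $s(u_v)\le s$. We use two such systems.

(a) Take $k=sd$. Let the $\xi_l$ be the unit vectors of the first $s$ groups, and let $u_v=\sum_lv_l\xi_l$. Then $\|u_v\|_1=sd$.

(b) For $p\ge2s$, take $k=sr$ with $r=\lfloor\log_2(p/s)\rfloor$. Choose $s$ disjoint blocks of coordinates, and index each block by $y\in\{\pm1\}^r$. For $l=(i,j)$, let $\xi_l$ have entry $y_j$ at position $y$ of block $i$, and zeros outside that block. Let $u_v$ have a one at position $(v_{(i,1)},\dots,v_{(i,r)})$ of each block $i$, and zeros elsewhere. Then $\|u_v\|_1=s$.

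**Lemma 5.2** *Consider any vectors with $\xi_l\in\{0,\pm1\}^p$ and $\xi_l^\top u_v=v_l$. Let $a=\frac12\min\{1,\sqrt{k/n}\}$. If $au_v/L\in\Theta(s,B)$ for all $v$, then $\mathfrak M_{\rm cox}$ and every $\mathfrak M(\omega)$ are at least $c\min\{1,k/n\}$.*

*Proof* Draw $l$ and a sign $\zeta$ uniformly, and set $z\equiv L\zeta\xi_l$. Subjects exit at rate one, and those remaining are censored at time $1$. An exit before time $1$ is a failure with probability $e^{a\zeta v_l}/(2\cosh a)$. This is a Cox model with coefficient $au_v/L$, and $\nu([0,1])\ge1/4$.

Under $\mu_t^{\beta^*}$ the index $l$ is uniform. Let $\check q_l(t)$ be the probability of $\zeta=1$ given $l$ under $\mu_t^{\check f}$. By (2.3), the chain rule and Pinsker's inequality, the excess risk is at least
$$\frac2k\sum_l\int\Big(\check q_l(t)-\frac{1+v_l\tanh a}2\Big)^2\nu(dt).$$
Changing one $v_l$ changes the law of the sample by at most $2na^2/k\le1/2$ in Kullback–Leibler divergence, hence by at most $1/2$ in total variation. Average over $v$ and apply (5.3) to each term. The result is at least $(\tanh a)^2/16$. □

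*Part (iii).* Both systems have $k\le2\kappa$, so the assumption on $LB$ allows us to apply Lemma 5.2. The larger available value of $k$ is at least $c\kappa$.

*Part (ii).* Use system (b), so that $k\ge c\,s\log(ep/s)$. If $k>3\Gamma/4$, the claim follows from Lemma 5.2, because $s\le LB$. Otherwise put
$$J=k\Big\lfloor\frac{3\Gamma}{4k}\Big\rfloor\in\Big[\frac{3\Gamma}8,\frac{3\Gamma}4\Big],\qquad \theta=\min\Big\{1,\frac{\sqrt{kJ}}{4n}\Big\},\qquad \beta^*=\frac Bs\,u_v,$$
where $v$ is uniform on $\{\pm1\}^k$.

*Step 1: Construct the laws.* Divide time into windows $((j-1)/J,\,j/J]$. Give window $j$ a class $l(j)\in\{1,\dots,k\}$, with $J/k$ windows in each class.

A subject is censored at time $0$ with probability $1-\theta$. Otherwise it starts *idle*. An idle subject has all covariates equal to $-L$ and exits at rate one. Those still idle at time $1$ are censored.

At the start of each window $j$, an idle subject becomes *active* with probability $1/J$ and receives a sign $\zeta$. Its covariates then equal $L$, except at the coordinates where $\zeta\xi_{l(j)}$ equals $-1$. There they equal $L-(s\log2)/B$, which lies in $[-L,L]$. If $\zeta=v_{l(j)}$, its score $z^\top\beta^*$ is $LB$ and we call it *high*. Otherwise its score is $LB-\log2$ and we call it *low*. An active subject exits at rate $J$, and is censored at the end of the window if still present.

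The windows have independent hidden states, which are part of the law $P$ and are common to all subjects.

| State | Probability | Active subjects | $a_j$ |
|---|---|---|---|
| Mixed | $1/2$ | high or low, equally likely | $2/3$ |
| High | $1/4$ | all high | $1/3$ |
| Low | $1/4$ | all low | $4/3$ |

An exit in window $j$ at the rates above is a failure with probability $a_j$ for a high subject, $a_j/2$ for a low subject, and $a_jJ/\Gamma$ for an idle subject. In every case that occurs, this number is at most one. For every choice of states, the result is a correct Cox model, with $h_0=a_jJe^{-LB}$ on window $j$.

*Step 2: Single subjects are uninformative.* Label a subject by the window in which it becomes active or exits while idle. Give label $0$ to those censored at time $0$ or still idle at time $1$. The law of the label depends neither on $v$ nor on the states, and each label $j\ge1$ has probability at most $2\theta/J$.

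Given label $j$, the law of an observation depends only on $v_{l(j)}$ and on the state of window $j$. After averaging over that state, it does not depend on $v$. This is clear for an idle subject. An active subject is high with probability $1/2$. Given an exit at rate $J$, the probabilities of "high and failure" and of "low and failure" both equal $\frac14\cdot\frac23+\frac14\cdot\frac13$.

Fix $j$ and write $l=l(j)$. Condition on window $j$ being mixed and on all coordinates of $v$ except $v_l$. Given the labels, the sample has the same law for $v_l=1$ and $v_l=-1$, unless some subject has label $j$ or two subjects share a label of class $l$. Since $n\theta\le\sqrt{kJ}/4\le J/4$, the total variation distance is at most
$$\frac{2n\theta}J+\frac Jk\cdot\frac{n^2}2\Big(\frac{2\theta}J\Big)^2\le\frac12+\frac18.$$

*Step 3: Bound the risk.* A subject reaches the start of any given window idle with probability at least $\theta e^{-2}$. In a mixed window, failures of active subjects therefore have density at least $\theta e^{-3}/2$ in time. Among these failures, $\zeta=1$ has probability $1/2+v_{l(j)}/6$.

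In window $j$, let $\check f_\pm(t)$ be the estimated scores of the two active histories, and put $\check q=e^{\check f_+}/(e^{\check f_+}+e^{\check f_-})$. In a mixed window these two histories have equal at-risk probability. By (2.3), the chain rule and Pinsker's inequality, the excess risk is at least
$$\theta e^{-3}\sum_j1(j\text{ is mixed})\int_{(j-1)/J}^{j/J}\Big(\check q(t)-\frac12-\frac{v_{l(j)}}6\Big)^2dt.$$
By Step 2 and (5.3), its mean is at least $\theta e^{-3}\cdot\frac12\cdot\frac38\cdot\frac1{36}$. This proves (ii). □

#### 5.1.3 Proof of Theorem 4.3

By Proposition 4.1 and Jensen's inequality, $\mathrm E\log R(t,\tilde f)\le0$. Part (i) follows from (4.2), Proposition 4.2, and the bound $\Phi(b+4\log N)\le D(1+4(\log N)/b)$.

For (ii), apply Proposition 4.3, noting that $1\le D_x\le D$. If $D\le e^{b/2}$, take $x=b/2$. Since $\Phi(b/2)\ge D/2$, we get $D_x\ge D/2$. If $D>e^{b/2}$, take $x=1$. Since $\Phi(1)\le e^b$, we get
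$$D_1\ge\frac{\Phi(1)}e\ge\frac D{eb}\ge\frac{D}{2e\log D}.\qquad\square$$

### 5.2 Proofs of the propositions

#### 5.2.1 Proof of Proposition 4.1

The failure times are almost surely distinct. The product of (3.1) over the failures therefore telescopes:
$$\prod_{i:\Delta_i=1}q_i(T_i)=\int\prod_{i:\Delta_i=1}\pi_i^{\beta'}(T_i)\,\Pi(d\beta').$$
For $\beta=0$, (4.1) follows from $\Pi(\{0\})\ge1/2$.

Otherwise write $s=s(\beta)$, $m=m(\beta)$ and $\varepsilon=m/(m+4LBN)$. Consider the points $\beta'=(1-\varepsilon)\beta+\varepsilon\beta''$, where $\beta''\in\Theta_B$ is supported on the active groups of $\beta$. They have prior mass at least $2^{-s-1}(eG/s)^{-s}\varepsilon^m$. Each $\log\pi_i^\beta(T_i)$ is $2L$-Lipschitz in the $\ell_1$-norm. On these points, the log partial likelihood is thus within $4LBN\varepsilon\le m$ of its value at $\beta$. This proves (4.1).

The rule (3.1) treats the $N$ subjects symmetrically. Hence
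$$\mathrm ER(t,\tilde f)=N\,\mathrm E[Y_0(t)q_0(t)]=\mathrm E\sum_iq_i(t)\le1.$$
For the same reason, (4.1) gives
$$-\mathrm E[\Delta_0\tilde f(T_0)]\le\frac{K(\beta)}N-\mathrm E\big[\Delta_0\log\{N\pi_0^\beta(T_0)\}\big].$$
Condition on subject $0$ and put $w=e^{z_0(T_0)^\top\beta}$. By Jensen's inequality, the conditional mean of $-\log\{N\pi_0^\beta(T_0)\}$ is at most
$$\log\frac{w+nR(T_0,\beta)}{Nw}\le\log\frac{R(T_0,\beta)}w+\log\Big(1+\frac w{NR(T_0,\beta)}\Big).$$
Multiplying by $\Delta_0$ and taking expectations proves (4.2). □

#### 5.2.2 Proof of Proposition 4.2

The main tool is a deterministic inequality. Its proof uses Kaluza's theorem [8] on log-convex sequences, whose short argument we include.

**Lemma 5.3** *Let $\Omega\ge0$ be nondecreasing and concave. Let $a$ be an atomless measure on $[0,1]$ with finite mass $A$. If $\varepsilon,\gamma>0$ and $\gamma\ge\log(1+2A/\varepsilon)$, then*
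$$\int_0^1\frac{a(dt)}{\varepsilon+\int_{(t,1]}e^{-\Omega(u-t)}a(du)}\le\Phi(\gamma).$$

*Proof* Take $m$ so large that $a_j:=a(((j-1)/m,\,j/m])\le\varepsilon/2$ for all $j$, where $a_j=0$ for $j>m$. Define
$$u_i=e^{-\Omega((i+1)/m)},\qquad x_j=\frac\varepsilon2+\sum_{i\ge0}u_ia_{j+i}.$$
For $t$ in the $j$th interval, the denominator is at least $\varepsilon+\sum_{i\ge1}u_ia_{j+i}\ge x_j$. The integral is therefore at most $\sum_{j=1}^ma_j/x_j$.

Define $c_1,c_2,\dots$ by $u_l=\sum_{i=1}^lc_iu_{l-i}$ for $l\ge1$. Then $c_1>0$, and
$$u_0c_{l+1}=\sum_{i=1}^lc_iu_{l-i}\Big(\frac{u_{l+1}}{u_l}-\frac{u_{l+1-i}}{u_{l-i}}\Big).$$
Concavity of $\Omega$ makes $u_{l+1}/u_l$ nondecreasing, so all $c_i\ge0$ by induction. With $U(y)=\sum_iu_iy^i$, the recursion gives
$$1-\sum_ic_iy^i=\frac{u_0}{U(y)},\qquad 0\le y<1.$$
In particular $\sum_ic_i\le1$. The recursion also gives
$$x_j-\sum_{i\ge1}c_ix_{j+i}=u_0a_j+\frac\varepsilon2\Big(1-\sum_ic_i\Big)\ge u_0a_j.$$

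Every $x_j$ lies in $[\varepsilon/2,\varepsilon/2+A]$, so each ratio of two of them is at least $e^{-\gamma}$. By the arithmetic–geometric mean inequality and telescoping,
$$\frac1m\sum_{j=1}^m\frac{x_{j+i}}{x_j}\ge\Big(\prod_{l=1}^i\frac{x_{m+l}}{x_l}\Big)^{1/m}\ge e^{-\gamma i/m}.$$
Combining the last three displays, we obtain
$$\sum_{j=1}^m\frac{a_j}{x_j}\le\frac m{u_0}\Big(1-\sum_ic_ie^{-\gamma i/m}\Big)=\frac m{U(e^{-\gamma/m})}\le\Big(\int_{1/m}^\infty e^{-\gamma u-\Omega(u)}du\Big)^{-1}.$$
Let $m\to\infty$. □

We now prove the proposition. Write $w=e^{z(T)^\top\beta}$ and $R(t)=R(t,\beta)$. We have $w\le e^{LB}$ and $R(t)\ge e^{-LB}S(t)$. So (5.1) gives $V(\beta)\le\psi(\Gamma/N)$.

The measure $a(dt)=\mathrm E[\Delta w;\,T\in dt]$ is atomless and has mass at most $e^{LB}$. Under (H.3), $z(t)^\top\beta\ge z(T)^\top\beta-\Omega(T-t)$ for $t<T$. Keeping only the subjects who fail after $t$, we get
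$$R(t)\ge\int_{(t,1]}e^{-\Omega(u-t)}a(du).\tag{5.4}$$
Take $\varepsilon=e^{-LB}/N^2$ and use
$$1+\frac w{NR}\le\Big(1+\frac\varepsilon R\Big)\Big(1+\frac w{N(R+\varepsilon)}\Big).$$
Together with (5.1), this gives
$$V(\beta)\le\psi(N^{-2})+\frac1N\int\frac{a(dt)}{\varepsilon+R(t)}.$$
The first term is at most $2/N$. Since $1+2N^2\Gamma\le N^4\Gamma$, Lemma 5.3 applies to the second with $\gamma=b+4\log N$. □

#### 5.2.3 Proof of Proposition 4.3

We need two laws with matching moments, of the kind used for support-size problems in [20]. Here their means must also stay bounded, which the following construction ensures.

**Lemma 5.4** *For every integer $k\ge1$ there are laws $Q_0,Q_1$ on $[0,20k^2]$ with the same first $k$ moments and mean at most $60$, such that $Q_0(\{0\})\ge1/3$ and $Q_1([5,\infty))=1$.*

*Proof* Put
$$F(\theta)=\Big(\frac{\sin(k\theta/2)}{k\sin(\theta/2)}\Big)^2,\qquad y(\theta)=20k^2\sin^2(\theta/2),\qquad \theta_i=\frac{\pi i}{3k},\quad 0\le i<6k.$$
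The Fejér kernel $F$ is a trigonometric polynomial of degree $k-1$ with constant term $1/k$. It satisfies $0\le F\le F(0)=1$ and $Fy\le20$.

A trigonometric polynomial of degree less than $3k$ has the same sum over the even nodes as over the odd nodes, namely $3k$ times its constant term. This applies to $F^2y^l$ for $0\le l\le k$. It also applies to $F$, whose sum is $3$. The common sum $Z$ of $F^2$ thus lies in $[1,3]$.

Let $Q_0$ put mass $F(\theta_i)^2/Z$ at $y(\theta_i)$ for even $i$, and define $Q_1$ in the same way for odd $i$. The first $k$ moments agree, the mean is at most $60/Z$, and $Q_0(\{0\})=1/Z$. For odd $i$ we have $\sin(\theta_i/2)\ge\sin(\pi/(6k))\ge1/(2k)$, so $y(\theta_i)\ge5$. □

Fix $\delta=10^{-9}$. If $D_x<1/\delta$, the proposition follows from Lemma 5.2 with one unit vector. Otherwise set
$$J=\lfloor\delta D_x\rfloor,\qquad k=\lceil\log_2D_x\rceil,\qquad \rho=\delta/k,$$
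and take $Q_0,Q_1$ from Lemma 5.4.

*Step 1: Construct the laws.* For $1\le j\le J$ let $t_j=(j-1)/J$ and $I_j=(t_j,\,t_j+1/(2J)]$. Define
$$\phi_j(t)=LB-\frac{xj}J-\min\{\Omega(t_j-t),\,b-x\}\,1(t\le t_j)\in[-LB,LB].$$
Let $\eta=1/(3b)$. A subject of type $(j,\zeta)$, where $\zeta=\pm1$, has covariates
$$Bz_1(t)=(1-\eta)\phi_j(t)+\zeta/6,\qquad Bz_2(t)=(1-\eta)\phi_j(t)-\zeta/6,$$
and all other covariates zero. These paths are left-continuous and bounded by $L$. They satisfy (H.3), because $\Omega$ is nondecreasing and subadditive.

Draw independent uniform signs $\sigma,\zeta_1,\dots,\zeta_J$. Given these, draw $y_1,\dots,y_J$ independently, with $y_j\sim Q_1$ if $\zeta_j=\sigma$ and $y_j\sim Q_0$ otherwise. Let $\lambda$ be the finite measure on observations consisting of:

- mass $n/\delta$ of subjects censored at time $0$, with $z=0$;
- for each $j$, mass $\rho$ of *cases* of type $(j,\zeta_j)$, who fail at a uniform time in $I_j$;
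- for each $j$, mass $\rho y_j$ of *controls* of type $(j,-\zeta_j)$, who are censored at the end of $I_j$.

The cases and controls with index $j$ form *cell* $j$. The law $P=\lambda/|\lambda|$ satisfies (H.1) and (H.3), and $\mathrm E|\lambda|\le n/\delta+61\rho J$.

Let $\beta_\sigma$ be $B$ times the first unit vector if $\sigma=1$, and $B$ times the second otherwise. It belongs to $\Theta(s,B)$, and its score on type $(j,\zeta)$ is $(1-\eta)\phi_j(t)+\sigma\zeta/6$.

*Step 2: Reduce the risk to single cells.* Parametrize $t\in I_j$ by the fraction $u$ of $I_j$ that remains. For a risk score $f$, let $w_j(u)$ be its value on type $(j,1)$ minus its value on type $(j,-1)$ at that time. Put
$$\Lambda_j(f)=\int_0^1\log\Big(1+\frac{y_je^{-\zeta_jw_j(u)}}u\Big)du\ge0.$$
At time $t$, the risk set consists of the remaining cases of cell $j$ (mass $\rho u$), its controls, and all later cells.

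For $t\in I_j$ and $l\ge1$,
$$\frac{xl}J+\min\Big\{\Omega\Big(\frac l{2J}\Big),\,b-x\Big\}\le\phi_j(t)-\phi_{j+l}(t)\le b.$$
The factor $1-\eta$ and the signs change this difference by at most $2/3$, and $e^{2/3}<2$. So, under $\beta_\sigma$, the weight of a subject of cell $j+l$ relative to a case of cell $j$ is at most
$$\gamma_l=2e^{-xl/(2J)}\big(e^{-\Omega(l/(2J))}+e^{x-b}\big).$$
Comparison with integrals gives
$$\sum_{l\ge1}\gamma_l\le4J\Big(\frac1{\Phi(x)}+\frac{e^{x-b}}x\Big)\le8\delta.$$
Hence $X_j=\sum_{l=1}^{J-j}(1+y_{j+l})\gamma_l$ has mean at most $488\delta$.

In $\ell(f)$ we drop the later cells from the risk sets. In $\ell(\beta_\sigma)$ we use $\log(1+v+v')\le\log(1+v)+\log(1+v')$. The terms that do not depend on the score cancel, and we obtain
$$|\lambda|\{\ell(f)-\ell(\beta_\sigma)\}\ge\rho\sum_{j=1}^J\{\Lambda_j(f)-\Lambda_j(\beta_\sigma)-\psi(X_j)\},\qquad \mathrm E\psi(X_j)\le45\sqrt\delta.\tag{5.5}$$

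*Step 3: Bound the loss of the oracle.* Define the function, convex in $w$,
$$\Psi(u,w)=\tfrac12\mathrm E_{Q_1}\log(1+ye^{-w}/u)+\tfrac12\mathrm E_{Q_0}\log(1+ye^{w}/u).$$
Put $A=\int_0^1\Psi(u,0)\,du=\mathrm E\psi(y_j)\le2\sqrt{60}<16$. For $0<u\le1$, Lemma 5.4 gives
$$\partial_w\Psi(u,0)=\tfrac12\Big(\mathrm E_{Q_0}\frac y{u+y}-\mathrm E_{Q_1}\frac y{u+y}\Big)\le\tfrac12\Big(\frac23-\frac56\Big)=-\frac1{12}.$$
Also $\partial_w^2\Psi\le1/4$. The score $\beta_\sigma$ has $w_j\equiv\sigma/3$. Therefore
$$\mathrm E\Lambda_j(\beta_\sigma)=\int_0^1\Psi(u,1/3)\,du\le A-\frac1{72}.\tag{5.6}$$

*Step 4: The data do not reveal $\sigma$.* Let $\Xi$ be a Poisson process with intensity $\lambda$. Given $\sigma$, its cells are independent. Given also $\zeta_j$, only the number of controls in cell $j$ has a law that depends on $\sigma$. It is Poisson with random mean $\rho y_j\le20\delta k$.

Expand the Poisson probabilities in powers of the mean. The terms of degree at most $k$ agree under $Q_0$ and $Q_1$. The total variation distance between the two mixtures is thus at most
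$$\sum_{l>k}\frac{(40\delta k)^l}{l!}\le\sum_{l>k}(40e\delta)^l\le2^{-k}.$$
Consequently, the laws of any collection of cells under $\sigma=1$ and $\sigma=-1$ are within $J2^{-k}\le\delta$ in total variation.

*Step 5: Bound the loss of any estimator.* Let $\mathcal A$ be the event that $\Xi$ contains at least $n$ subjects censored at time $0$. It is independent of the hidden variables and of the cells. Chebyshev's inequality gives $P(\mathcal A)\ge1-2\delta$.

Whenever $\Xi$ has at least $n$ points, apply the estimator $\check f$ to $n$ of them chosen at random. Given $\lambda$ and the number of points, these form an independent sample from $P$. Since $\Lambda_j\ge0$, restricting to the event that $\mathcal A$ holds and cell $j$ is empty gives a lower bound on $\mathrm E\Lambda_j(\check f)$.

On that event, $w_j$ coincides with the function $w_j'$ computed from $\Xi$ with cell $j$ deleted. Given $\sigma$, this function is independent of $(\zeta_j,y_j)$ and of the points of cell $j$. Given $y_j$, the cell is empty with probability $e^{-\rho(1+y_j)}$. Hence
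$$\mathrm E\Lambda_j(\check f)\ge\mathrm E\Big[1_{\mathcal A}\int_0^1\Psi_\rho(u,\sigma w_j'(u))\,du\Big],$$
where $\Psi_\rho$ is $\Psi$ with the factor $e^{-\rho(1+y)}$ inserted in both expectations.

Convexity gives $\Psi_\rho(u,w)+\Psi_\rho(u,-w)\ge2\Psi_\rho(u,0)$. Since $1-e^{-v}\le\sqrt v$,
$$A-\int_0^1\Psi_\rho(u,0)\,du\le\mathrm E\big[\sqrt{\rho(1+y_j)}\cdot2\sqrt{y_j}\big]\le122\sqrt\delta.$$
Apply (5.3) conditionally on $\mathcal A$, using Step 4. We obtain
$$\mathrm E\Lambda_j(\check f)\ge(1-3\delta)\int_0^1\Psi_\rho(u,0)\,du\ge A-48\delta-122\sqrt\delta.\tag{5.7}$$

*Step 6: Conclude.* By (5.5)–(5.7),
$$\mathrm E\big[|\lambda|\{\ell(\check f)-\ell(\beta_\sigma)\}\big]\ge\rho J\Big(\frac1{72}-48\delta-167\sqrt\delta\Big)\ge\frac{\rho J}{144}.$$
The left side is at most $\mathrm E|\lambda|$ times the worst-case expected excess risk of $\check f$. Therefore
$$\mathfrak M(\omega)\ge\frac{\rho J}{144\,(n/\delta+61\rho J)}.$$
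Since $\rho J\ge cD_x/\log(eD_x)$, the proposition follows. □

## 6 Conclusions and future study

With bounded time-dependent covariates, an exponential cost in $LB$ is unavoidable for every estimator. Up to logarithms, it is $e^{2LB}$ under misspecification and $e^{LB}$ under a correct model. In the misspecified case the cost is added to the sparsity term, and regularity of the paths reduces it to the explicit quantity $D$.

Several questions remain open. Our guarantees concern the expected excess risk; we prove neither high-probability bounds nor bounds on the coefficients. The upper and lower bounds differ by logarithmic factors. The laws used in the lower bounds can be heavily censored, and the rates may improve for large $n$ if a fixed fraction of subjects stays at risk. Finally, we do not know the minimax rate for a correct model with a general modulus $\omega$, or whether the fast sparse rate can be attained in polynomial time.
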